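# Sequential Monte Carlo in Nearly Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) is a standard tool for probabilistic inference and for steering generative models. Over a horizon of $T$ steps, it estimates a normalizing constant with bounded relative variance from $O(T^2)$ simulated transitions. However, this guarantee asks for order $T$ particles in memory at once, which is prohibitive when each state is large. In this paper, we show that exponentially fewer particles suffice. We first give a nested algorithm that makes as many transitions as an $N$-particle filter and essentially matches its variance bound, while storing $O(\log^3N)$ particles. For models whose potentials predict the remaining weight up to a constant factor, we then combine branching with look-ahead and reduce the memory to $O(\log T\,(\log\log T)^2)$. Finally, we construct such a model on which every weighted particle algorithm, however adaptive, needs $\Omega(\log T/\log\log T)$ particles to be as efficient as SMC. The memory required for this class of models is therefore $(\log T)^{1+o(1)}$. Neither algorithm assumes that the model forgets its past.

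## I. Introduction

Many tasks in machine learning amount to reweighting the paths of a Markov chain. Examples are filtering, inference in probabilistic programs, and reward-guided generation with diffusion or language models [1]–[4]. Sequential Monte Carlo (SMC) solves these tasks by propagating $N$ weighted particles and resampling them at every step. Under a standard boundedness condition, its estimate of the normalizing constant after $T\le N$ steps is unbiased and has relative variance $O(T/N)$ [5], [6]. The product of work and relative variance is thus $O(T^2)$.

This efficiency requires a population of order $T$. With $S$ particles, the relative variance can be $e^{\Omega(T/S)}-1$, so averaging many small filters is not a remedy. When a particle is a simulator state or a large latent tensor, memory limits the accuracy that can be reached [7], [8]. To our knowledge, it has been unknown whether the efficiency of SMC can be attained in general with memory sublinear in $T$. We answer this question and, for calibrated models, determine the necessary number of particles up to powers of $\log\log T$.

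### A. Related Works

Two earlier methods address memory directly. Jun and Bouchard-Côté [7] store only the distinct particles that survive resampling, and prove consistency. The particle cascade of Paige *et al.* [9] runs within a fixed memory budget and is unbiased. Neither comes with a polynomial variance bound for a budget far below $T$.

Depth-first methods include pruned-enriched sampling [10] and the backtracking samplers of [11], [12]. They keep the ancestors of the current state, which are up to $T$ states. This is inexpensive when ancestors are prefixes of a string, but not when each state overwrites its predecessor. Checkpointing [13] can replace stored states with stored random numbers, whose amount is again linear in $T$. On the negative side, Golowich *et al.* [4] prove a limitation of particle filters that do not look ahead. Our lower bound permits both look-ahead and an arbitrary order of simulation. Table I summarizes the comparison.

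**Table I: Memory of particle methods over a horizon $T$**

| Method | Stored states | Work × relative variance | Needs calibration |
|---|---|---|---|
| Standard SMC [5], [6] | $\Theta(T)$ | $O(T^2)$ | No |
| Budgeted SMC [7], [9] | Any budget | No bound for small budgets | No |
| Algorithm 1 | $O(\log^3T)$ | $O(T^2)$ | No |
| Algorithm 2 | $O(\log T(\log\log T)^2)$ | $O(T^2)$ | Yes |
| Lower bound | $S$ | $\Omega\big(T^2\max\{1,\frac{\log T}{S\log\log T}\}\big)$ | Holds even with it |

Several of our ingredients are known. Resampling among groups of particles appears in island, nested, and butterfly filters [14]–[16], and recursive merging of small summaries is a classical streaming technique [17]. We also use weighted reservoir sampling [18], branching particle systems [19], auxiliary weights [20], and pilot runs for look-ahead [21]. The linear-fractional comparisons in Lemmas 3 and 4 are modeled on the theory of critical branching processes [22].

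### B. Main Contributions

- We give a nested algorithm in which small groups of particles are pooled often and large groups rarely. It stores $O(\log^3N)$ particles. Its second-moment bound matches that of $N$-particle SMC up to a factor $1+\epsilon$ in the exponent and a rounding of the horizon.
- For calibrated models, we give an algorithm that stores $O(\log T(\log\log T)^2)$ particles. The key step shows that the resampling errors left after a short look-ahead are almost summable over time scales, without any mixing assumption.
- We prove that memory × work × relative variance is $\Omega(T^2\log T/\log\log T)$ for all weighted particle algorithms on a calibrated model. This matches the second result up to a factor $(\log\log T)^3$.

### C. Organizations

Section II defines the model and the nested algorithm, which is analyzed in Section III. Section IV develops the algorithm for calibrated models. Section V proves the lower bound, and Section VI concludes. Two proofs are deferred to the Appendix.

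### D. Notations

For a measure $\mu$, a kernel $Q$, and a function $f$, we write $\mu(f)=\int f\,d\mu$ and $Qf(x)=\int Q(x,dy)f(y)$. The point mass at $x$ is $\delta_x$, and $\mathbb 1\{\cdot\}$ is an indicator. Positive constants $c$ and $C$ may change from line to line. They depend only on the parameter $\kappa$ in Section IV and are absolute in Section V. The same convention applies in the corresponding parts of the Appendix.

## II. System Model

### A. Memory-Limited Particle System

A model consists of an initial state $x_0$, Markov kernels $P_t$, and potentials $G_t\ge0$ for $t=1,\dots,T$. Let $Q_t(x,dy)\triangleq P_t(x,dy)G_t(y)$ and $Q_{s,t}\triangleq Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity. Define

$$
h_{s,t}\triangleq Q_{s,t}1,\qquad h_s\triangleq h_{s,T},\qquad \gamma_t\triangleq\delta_{x_0}Q_{0,t},\qquad Z_t\triangleq\gamma_t(1)\in(0,\infty).
$$

The goal is to estimate $\gamma_T$ and to sample from $\gamma_T/Z_T$.

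A *weighted particle algorithm* stores particles $(t,x,w)$, each with a time, a state, and a weight $w\ge0$. It starts from $(0,x_0,1)$ and applies the following operations in any order.

1. *Propagation.* Choose a stored particle $(t,x,w)$ with $t<T$ and an amount $\omega\in[0,w]$. Draw $y\sim P_{t+1}(x,\cdot)$, observe $G_{t+1}(y)$, and store $(t+1,y,\omega G_{t+1}(y))$. The parent keeps weight $w-\omega$. The choice $\omega=0$ allows look-ahead.
2. *Reweighting.* Replace the weights with random nonnegative weights, preserving the conditional expectation of each. Particles of weight zero may be discarded.
3. *Output.* Move a particle at time $T$ to the output stream.

Decisions may depend on all observed potentials and on the algorithm's own random numbers, but not otherwise on the states. Each propagation uses fresh randomness, so a discarded state cannot be regenerated.

The algorithm must halt almost surely with no weight left in memory. Its outputs sum to a measure $\hat\gamma$, and $\hat Z\triangleq\hat\gamma(1)$ must have mean $Z_T$. Its *memory* $S$ is a deterministic bound on the number of stored particles. Its *work* $W$ is the expected number of propagations, and its *relative variance* is $V\triangleq\operatorname{Var}(\hat Z)/Z_T^2$. Our lower bound allows unlimited scalar memory, whereas our algorithms use only $O(S)$ scalars.

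### B. Sampling Algorithm

*1) Resampling:* Let $\nu=\sum_iw_i\delta_{y_i}$, let $a_i>0$ be scores, and put $\Lambda\triangleq\sum_iw_ia_i$. Draw $b$ independent indices, choosing $i$ with probability $w_ia_i/\Lambda$, and give each draw of $i$ the weight $\Lambda/(ba_i)$. The resulting measure $\mathcal R_b^a\nu$ has conditional mean $\nu$. We write $\mathcal R_b$ when all scores equal one. Atoms of weight zero are dropped, and all procedures map the zero measure to itself.

This operation can be applied to a stream of atoms by keeping $b$ reservoirs [18]. Each reservoir independently adopts atom $i$ with probability $w_ia_i/\sum_{l\le i}w_la_l$. Every such update is a reweighting in the above sense.

*2) Nested Aggregation:* Fix integers $K\ge1$ and $b\ge M\ge1$. A group of level $0$ makes $M$ transitions per step. A group of level $k$ consists of two groups of level $k-1$, which are pooled every $2^{k-1}$ steps. The two subgroups are conditionally independent between poolings, so they can be simulated one after the other in the same memory.

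> **Algorithm 1:** $\mathrm{Nest}(k,s,\mu)$, which advances $\mu$ from time $s$ to $\min\{s+2^k,T\}$
>
> 1. If $s\ge T$, return $\mu$.
> 2. If $k=0$, draw $y_1,\dots,y_M$ independently from $\mu P_{s+1}/\mu(1)$ and return $\frac{\mu(1)}M\sum_iG_{s+1}(y_i)\delta_{y_i}$.
> 3. For $s'=s$ and then $s'=s+2^{k-1}$: obtain $\nu$ and $\nu'$ from two independent calls $\mathrm{Nest}(k-1,s',\mu)$, and set $\mu\leftarrow\mathcal R_b\big((\nu+\nu')/2\big)$.
> 4. Return $\mu$.

A full run starts with $\mu=\delta_{x_0}$, applies $\mathrm{Nest}(K,s,\cdot)$ for $s=0,2^K,2\cdot2^K,\dots$ until time $T$, and outputs the result.

## III. Theoretical Analysis

### A. Variance Analysis

We use the usual condition for variance bounds in SMC [5], [6].

**Assumption 1.** There is $\kappa\ge2$ such that $G_sh_{s,t}\le\kappa Z_t/Z_{s-1}$ for all $1\le s\le t\le T$.

Put $\sigma\triangleq\kappa-1$. Multiplying a potential by a constant does not change the law of $\hat Z/Z_T$ in Algorithm 1, so in this subsection we take $Z_t=1$ for all $t$. Then $G_sh_{s,t}\le\kappa$, and hence $h_{s,t}\le\kappa$. For a random measure $\mu$ at time $s$, define

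$$
\|\mu\|^2\triangleq\max_{s\le t\le T}\mathbb E\big[\mu(h_{s,t})^2\big].
$$

**Lemma 1.** Under Assumption 1, applying $\mathcal R_b$ multiplies $\|\cdot\|^2$ by at most $1+\sigma/b$. A call of level $0$ multiplies it by at most $1+\sigma/M$.

*Proof.* For $0\le g\le\kappa$, independence of the draws gives

$$
\mathbb E\big[(\mathcal R_b\mu)(g)^2\mid\mu\big]=\Big(1-\frac1b\Big)\mu(g)^2+\frac{\mu(1)\mu(g^2)}b\le\Big(1-\frac1b\Big)\mu(g)^2+\frac\kappa b\mu(1)\mu(g).
$$

Take $g=h_{s,t}$. Since $1=h_{s,s}$, the Cauchy–Schwarz inequality gives $\mathbb E[\mu(1)\mu(g)]\le\|\mu\|^2$, which proves the first claim. For the second, use the same computation with $M$ draws from $\mu P_{s+1}$ and $g=G_{s+1}h_{s+1,t}$, noting that $P_{s+1}g=h_{s,t}$. ∎

In particular, standard SMC with $N$ particles satisfies the known bound

$$
\mathbb E\big[(\hat Z/Z_T)^2\big]\le(1+\sigma/N)^T.\tag{1}
$$

Equality holds for independent potentials that equal $\kappa$ with probability $1/\kappa$ and zero otherwise.

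**Lemma 2.** Let $y_0=\sigma/M$ and $y_k=y_{k-1}+y_{k-1}^2/4+2\sigma/b$. A call of level $k$ from time $s$ to time $t$ has conditional mean $\mu Q_{s,t}$. Under Assumption 1, it multiplies $\|\cdot\|^2$ by at most $e^{y_k}$.

*Proof.* We use induction on $k$. The claim about the mean is immediate, and Lemma 1 covers $k=0$. In line 3, the measures $\nu$ and $\nu'$ are conditionally independent with mean $\mu Q_{s',t'}$, where $t'$ is the time they reach. Hence, for $u\ge t'$,

$$
\mathbb E\Big[\Big(\frac{\nu+\nu'}2\Big)(h_{t',u})^2\Big]=\frac12\mathbb E\big[\nu(h_{t',u})^2\big]+\frac12\mathbb E\big[\mu(h_{s',u})^2\big]\le\frac{1+e^{y_{k-1}}}2\|\mu\|^2 .
$$

The two passes of line 3 therefore contribute at most $(1+\sigma/b)^2\big((1+e^{y_{k-1}})/2\big)^2$. We conclude with $2\ln\frac{1+e^y}2=y+2\ln\cosh\frac y2\le y+\frac{y^2}4$. ∎

**Theorem 1.** Suppose that Assumption 1 holds. For $\epsilon\in(0,1]$ and $K\ge1$, set $M=\lceil2\sigma K/\epsilon\rceil$, $b=\lceil4KM/\epsilon\rceil$, $N=2^KM$, and $\bar T=2^K\lceil T/2^K\rceil$. A full run of Algorithm 1 satisfies $\mathbb E\hat\gamma=\gamma_T$ and

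$$
W\le NT,\qquad S=O\big(\kappa\epsilon^{-2}\log^3N\big),\qquad\mathbb E\big[(\hat Z/Z_T)^2\big]\le\exp\Big(\frac{(1+\epsilon)\sigma\bar T}N\Big).
$$

*Proof.* Each time step is handled by $2^K$ calls of level $0$, which bounds $W$. At most $K+1$ calls are active at once, and each holds $O(1)$ measures with at most $b$ atoms. Hence $S=O(Kb)$, where $K\le\log_2N$.

As long as $y_{k-1}\le2y_0$, we have $y_k-y_{k-1}\le y_0^2+2\sigma/b\le\epsilon y_0/K$. Thus $y_K\le(1+\epsilon)\sigma/M$. Apply Lemma 2 to the $\bar T/2^K$ calls of level $K$, starting from $\|\delta_{x_0}\|=1$. ∎

### B. Discussions

**Corollary 1. (Estimation and sampling)** Under Assumption 1, let $T\ge2$ and $v\in(0,1]$. With work $O(\kappa T^2/v)$ and memory $O(\kappa\log^3T)$, one can produce an unbiased $\hat\gamma$ such that $\operatorname{Var}\hat\gamma(f)\le vZ_T^2$ whenever $|f|\le1$. One can also produce a sample whose law is within $2v$ of $\gamma_T/Z_T$ in total variation.

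*Proof.* Take $\epsilon=1$ and the least $K$ with $K2^K\ge T$. Then $2\sigma T\le N\le12\sigma T$ and $\bar T\le3T$, so one run has $\mathbb E\hat Z^2\le e^3Z_T^2$. Average $\lceil e^3/v\rceil$ runs, executed in sequence.

To sample, keep one output particle with probability proportional to its weight, using an arbitrary state if $\hat Z=0$. Fix $0\le f\le1$ and put $\bar f=f-\gamma_T(f)/Z_T$. Let $\Delta$ be the conditional mean of $\bar f$ at the sample, given $\hat\gamma$. Then $|\Delta|\le1$ and

$$
\Delta=\hat\gamma(\bar f)/Z_T+\Delta\,(1-\hat Z/Z_T).
$$

It follows that $\mathbb E\Delta^2\le4v$. The first term has mean zero, so $|\mathbb E\Delta|\le2v$ by Cauchy–Schwarz. ∎

**Remark 1. (Origin of the three logarithms)** One factor is the depth of the recursion. The second comes from the term $y_{k-1}^2/4$, which arises because groups of unequal weight receive equal work. The third comes from charging a worst-case resampling error at every level. In the next section, branching removes the second factor and look-ahead almost removes the third.

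## IV. Branching and Look-Ahead for Calibrated Models

We now consider potentials that predict the remaining weight up to a constant factor.

**Assumption 2. (Calibration)** There is $\kappa\ge2$ such that $G_t\le\kappa$ and $\kappa^{-1}\le h_{s,t}\le\kappa$ for all $s\le t$.

This holds when the potentials are bounded ratios of successive value estimates, each accurate up to a constant factor. Such estimates are the starting point of the backtracking samplers in [11], [12].

### A. Sampling Algorithm

Let $T\ge16$, and define

$$
D\triangleq1+\lceil\log_{3/2}T\rceil,\qquad p\triangleq2+\lceil\log_2D\rceil,\qquad b\triangleq\lceil C_0p^2\rceil,
$$

where $C_0\ge30\kappa^4$ depends only on $\kappa$ and is fixed in Theorem 2. The constants $C$ below do not depend on $C_0$. For an interval $[s,t]$ of length $n=t-s$, the look-ahead time is

$$
u=u(s,t)\triangleq\min\big\{T,\;t+\lfloor n/(bD)\rfloor\big\}.
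$$

> **Algorithm 2:** $\mathrm{Branch}(s,t,x)$, which advances a unit mass at $x$ from time $s$ to time $t$
>
> 1. If $n=1$, draw $y\sim P_t(x,\cdot)$ and return $G_t(y)\delta_y$.
> 2. Draw $m$ uniformly from the integers in $[s+n/3,\,t-n/3]$. Set $\nu_1\leftarrow\mathrm{Branch}(s,m,x)$.
> 3. For each atom $w\delta_y$ of $\nu_1$, make a $\mathrm{Poisson}(w)$ number of independent calls $\mathrm{Branch}(m,t,y)$. Let $\nu$ be the sum of their outputs.
> 4. Give each atom $y$ of $\nu$ a score $a$. If $u=t$, let $a=1$. Otherwise, average the total masses of $D(u-t)$ independent pilot calls $\mathrm{Branch}(t,u,y)$, and clip the result to $[\kappa^{-1},\kappa]$.
> 5. Return $\mathcal R_b^a\nu$.

The measure $\nu$ is never stored. Each output in line 3 is scored and passed to the reservoirs of line 5 before the next call begins. The estimator $\hat\gamma$ is the average of $N$ independent calls $\mathrm{Branch}(0,T,x_0)$, executed in sequence. This is a weighted particle algorithm in which pilot particles have weight zero and their pilot weights are kept as scalars.

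### B. Variance Analysis

By induction on $n$, a call has mean $\delta_xQ_{s,t}$. Let $U$ be the integral of $h_t$ against its output, so that $\mathbb EU=h_s(x)$. For $n\ge2$, put $U_1\triangleq\nu_1(h_m)$ and $\tilde U\triangleq\nu(h_t)$. We first show that most calls return nothing, which makes the pilots affordable.

**Lemma 3.** Under Assumption 2, a call of length $n$ returns a nonzero measure with probability at most $2\kappa h_s(x)/n$. Its expected number of propagations is at most $e\kappa nh_s(x)$.

*Proof.* We claim that, for $\lambda>0$,

$$
\mathbb E\big[1-e^{-\lambda U}\big]\le\frac{h_s(x)}{1/\lambda+n/(2\kappa)}.\tag{2}
$$

For $n=1$, this follows from Jensen's inequality, $1-e^{-z}\le z/(1+z/2)$, and $h_s\ge1/\kappa$. For $n\ge2$, Jensen's inequality lets us replace $U$ with $\tilde U$. Given $m$ and $\nu_1$, the variable $\tilde U$ is compound Poisson. The induction hypothesis yields

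$$
\mathbb E\big[e^{-\lambda\tilde U}\mid m,\nu_1\big]\ge e^{-\lambda'U_1},\qquad\frac1{\lambda'}=\frac1\lambda+\frac{t-m}{2\kappa}.
$$

Applying the hypothesis to $U_1$ proves (2). The first claim follows as $\lambda\to\infty$. Since $t-m\ge n/3$, the expected number of atoms of $\nu$ is at most $6\kappa bh_s(x)/n$.

We next show by induction that the expected work is at most $\kappa(1+1/D)^{\log_{3/2}n}nh_s(x)$. This holds for $n=1$. For $n\ge2$, put $\beta=\kappa(1+1/D)^{\log_{3/2}n-1}$ and note that all subcalls have length at most $2n/3$. Lines 2 and 3 cost at most $\beta nh_s(x)$. The pilots cost at most

$$
\frac{6\kappa bh_s(x)}n\cdot D(u-t)\cdot\beta\kappa(u-t)\le\frac{6\kappa^2}{bD}\beta nh_s(x)\le\frac{\beta nh_s(x)}D .
$$

This completes the induction, and $(1+1/D)^D\le e$. ∎

With $B\triangleq2\kappa^2$, our goal is to prove for every call that

$$
\mathbb EU^2\le Bn\,h_s(x),\tag{3}
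$$

$$
\mathbb EU^j\le j!\,(Bn)^{j-1}h_s(x),\qquad1\le j\le p.\tag{4}
$$

Inequality (3) improves the case $j=2$ of (4) by a factor of two. This slack absorbs the effect of resampling on the higher moments.

**Lemma 4.** Under Assumption 2, let $n\ge2$ and suppose that (3) and (4) hold for all shorter calls. Then both $\tilde U$ and $U$ satisfy (4).

*Proof.* Condition on $m$, and put $\alpha=(m-s)/n\in[1/3,2/3]$ and $\bar\alpha=1-\alpha$. Let $\rho_2=1/2$ and $\rho_i=1$ for $i\ne2$. Given $\nu_1$, the $i$-th cumulant of $\tilde U$ is the integral against $\nu_1$ of the $i$-th moment of a subcall. It is therefore nonnegative and at most $\rho_i\,i!\,(B\bar\alpha n)^{i-1}U_1$. The moment–cumulant formula and (4) for $U_1$ give

$$
\mathbb E\tilde U^j\le j!\,(Bn)^{j-1}h_s(x)\,\Gamma_j,\qquad\Gamma_j\triangleq\sum_{r\ge1}\ \sum_{\substack{j_1+\dots+j_r=j\\ j_l\ge1}}\alpha^{r-1}\bar\alpha^{j-r}\prod_{l=1}^r\rho_{j_l}.
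$$

We claim that $\Gamma_j\le\zeta^{j-1}$ with $\zeta=29/30$. We have $\Gamma_1=1$ and $\Gamma_2\le5/6$. For $j\ge3$, separating $j_1$ and using induction gives

$$
\frac{\Gamma_j}{\zeta^{j-1}}\le\Big(\frac{\bar\alpha}\zeta\Big)^{j-1}+\sum_{i=1}^{j-1}\frac{\rho_i\alpha\bar\alpha^{i-1}}{\zeta^i}\le\sum_{i\ge1}\frac{\rho_i\alpha\bar\alpha^{i-1}}{\zeta^i}=\frac\alpha{\alpha-1/30}-\frac{\alpha\bar\alpha}{2\zeta^2}\le\frac{10}9-\frac19=1.
$$

Given $\nu$ and the scores, $U$ is the average of $b$ independent variables of the form $\Lambda h_t(y)/a$. Each has mean $\tilde U$ and is at most $\kappa^4\tilde U$, since $\Lambda\le\kappa^2\tilde U$. Expand $U^j$ as an average of products indexed by $\{1,\dots,b\}^j$, and bound each repeated factor by $\kappa^4\tilde U$. The $(i+1)$-th index repeats an earlier one with conditional probability at most $i/b$. Hence

$$
\mathbb EU^j\le\mathbb E\tilde U^j\prod_{i=1}^{j-1}\Big(1+\frac{i\kappa^4}b\Big)\le\Big(\frac{31}{30}\Big)^{j-1}\mathbb E\tilde U^j.
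$$

The result follows from $31\zeta/30<1$. ∎

We turn to the second moment. Let $R_{s,t}(x)\triangleq\mathbb E(U-\tilde U)^2$ be the error of line 5, and define $g_{i,u}\triangleq h_i^2/h_{i,u}$. For any $s\le t\le u$ and $r=h_s(x)/h_{s,u}(x)$, expanding the square gives

$$
Q_{s,t}\psi(x)=Q_{s,t}g_{t,u}(x)-g_{s,u}(x)\ge0,\qquad\text{where }\psi\triangleq\frac{(h_t-rh_{t,u})^2}{h_{t,u}}.\tag{5}
$$

This quantity measures the variation in $h_t$ that arises during $[s,t]$ and is not visible by time $u$.

**Lemma 5.** Under the hypotheses of Lemma 4, with $u=u(s,t)$,

$$
R_{s,t}\le\frac{Cn}b\Big(p\,(Q_{s,t}g_{t,u}-g_{s,u})+\frac{h_s}D\Big).
$$

*Proof.* Bounding the variance of one draw by its second moment about $\Lambda r$, we obtain

$$
R_{s,t}(x)\le\frac1b\mathbb E\Big[\Lambda\sum_i\frac{w_i}{a_i}\big(h_t(y_i)-ra_i\big)^2\Big]\le\frac{\kappa^3}b\mathbb E\Big[\tilde U\sum_iw_i\big(h_t(y_i)-ra_i\big)^2\Big].
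$$

The mass of a pilot call has mean $h_{t,u}(y_i)$. By (3), its second moment is at most $\kappa^3B(u-t)$. Clipping does not increase the error, so $\mathbb E[(a_i-h_{t,u}(y_i))^2\mid\nu]\le\kappa^3B/D$. This also holds when $u=t$. Writing $h_t-ra=(h_t-rh_{t,u})+r(h_{t,u}-a)$ gives

$$
R_{s,t}(x)\le\frac Cb\Big(\mathbb E\big[\tilde U\nu(\psi)\big]+\frac{\mathbb E\tilde U^2}D\Big).
$$

Lemma 4 bounds the second term. For the first, let $\lambda=2pBn$. Since $\nu(\psi)\le C\tilde U$ and $p!\le2p^{p-2}$, Lemma 4 gives

$$
\mathbb E\big[\tilde U\nu(\psi)\big]\le\lambda\,Q_{s,t}\psi(x)+C\lambda^{2-p}\,\mathbb E\tilde U^p\le2pBn\,Q_{s,t}\psi(x)+C\,2^{2-p}nh_s(x).
$$

We conclude with (5) and $2^{2-p}\le1/D$. ∎

Fix an interval $[s_0,t_0]$ of length $n_0$ and split it recursively by the rule of line 2, down to unit intervals. Let $\pi(s,t)$ be the probability that $[s,t]$ occurs, counting $[s_0,t_0]$ itself. Each unit interval lies in at most $D$ of the resulting intervals, so

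$$
\sum_{s<t}\pi(s,t)(t-s)\le Dn_0.\tag{6}
$$

For the terms in (5), the factor $D$ improves to $\log(bD)$.

**Lemma 6. (Summation over scales)** Under Assumption 2, with $u=u(s,t)$ in each term,

$$
\sum_{t-s\ge2}\pi(s,t)(t-s)\,Q_{s_0,s}\big(Q_{s,t}g_{t,u}-g_{s,u}\big)\le Cn_0\log(bD)\,h_{s_0}.
$$

*Proof.* See Appendix A. ∎

**Theorem 2.** Suppose that Assumption 2 holds and that $C_0$ is sufficiently large in terms of $\kappa$. For every $N\ge1$, the estimator of Algorithm 2 is unbiased. For all $|f|\le1$,

$$
\frac{\operatorname{Var}\hat\gamma(f)}{Z_T^2}\le\frac{2\kappa^3T}N,\qquad W\le e\kappa^2NT,\qquad S=O\big(\log T\,(\log\log T)^2\big),
$$

where the implicit constant depends only on $\kappa$.

*Proof.* We prove (3) and (4) by induction on the length. Both hold for length one, because then $U\le\kappa^2$. For length $n_0\ge2$, Lemma 4 gives (4).

To prove (3), let $\Sigma_{s,t}(x)\triangleq\mathbb EU^2$. The compound Poisson formula $\mathbb E[\tilde U^2\mid m,\nu_1]=U_1^2+\nu_1(\Sigma_{m,t})$ yields

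$$
\Sigma_{s,t}=\mathbb E_m\big[\Sigma_{s,m}+Q_{s,m}\Sigma_{m,t}\big]+R_{s,t}.
$$

Unroll this recursion and use $\Sigma_{s,s+1}\le\kappa^2h_s$ and $Q_{s_0,s}h_s=h_{s_0}$. Lemmas 5 and 6 and inequality (6) then give

$$
\Sigma_{s_0,t_0}\le\kappa^2n_0h_{s_0}+\sum_{t-s\ge2}\pi(s,t)\,Q_{s_0,s}R_{s,t}\le\Big(\kappa^2+\frac{Cp\log(bD)}b\Big)n_0h_{s_0}.
$$

Since $\log D\le p$ and $b=\lceil C_0p^2\rceil$, the bracket is at most $B$ for large $C_0$, uniformly in $T$. This completes the induction.

For a call on $[0,T]$, the variable $U$ is the total output mass, and $h_0(x_0)=Z_T\in[\kappa^{-1},\kappa]$. The variance bound follows from (3), and the work bound from Lemma 3. At most $D$ calls are active at once, including pilots. Each holds its input, $\nu_1$, one output of line 3, and $b$ reservoirs. Hence $S=O(bD)$. ∎

**Remark 2. (Sampling)** By the argument of Corollary 1, the same memory suffices to sample within total variation distance $\epsilon$ of $\gamma_T/Z_T$, with expected work $O(T^2/\epsilon)$.

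## V. Lower Bound

### A. Hard Model

The model hides one sign at each of $J$ time scales, and makes each sign expensive to discover. For large $T$, let $J\ge2$ be the largest integer with $2J^{6J}\le T/4$. Then $J=\Theta(\log T/\log\log T)$. Put $L_j\triangleq2J^{6j}$ for $j=1,\dots,J$. The *$j$-blocks* are the time intervals $[iL_j,(i+1)L_j)$.

A state consists of signs $\xi_1,\dots,\xi_J$, an index $k$, and a signal $\chi\in\{-1,1\}$. Initially all signs are $0$. The transition to time $t$ has two parts.

1. Draw $k$ uniformly from $\{1,\dots,J\}$, and draw $\chi$ with mean $\xi_k/L_k$, using the parent's signs.
2. For each $j$ such that $L_j$ divides $t$, redraw $\xi_j$ independently and uniformly from $\{-1,1\}$. Copy the other signs.

The potential is $G_t=\lambda_t(1+\chi/2)$, where the constants $\lambda_t\in[2/3,2]$ are chosen so that $Z_t=1$ for all $t$. A time is *$j$-early* if it lies in the first half of a $j$-block with $i\ge1$ and $(i+1)L_j\le T$. For every $j$, at least $T/4$ times are $j$-early.

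**Lemma 7.** The model satisfies Assumption 2 with $\kappa=8$. The function $h_t$ depends only on the signs and is nondecreasing in each. If $t$ is $j$-early, changing $\xi_j$ from $-1$ to $1$ increases $h_t$ by at least $1/(24J)$.

*Proof.* Up to a deterministic factor, $h_{t,u}$ is the conditional expectation of

$$
\prod_{i=t}^{u-1}\Big(1+\sum_{j=1}^J\frac{\xi_j(i)}{2JL_j}\Big),
$$

where $\xi_j(i)$ is the sign at time $i$. Each factor lies in $[1/2,3/2]$. Raising $\xi_j$ affects only the factors in the current $j$-block. It multiplies each of them by a number between $1+2/(3JL_j)$ and $1+2/(JL_j)$.

Thus $\sup h_{t,u}/\inf h_{t,u}\le e^2<8$. Since $\gamma_t$ is a probability measure and $\gamma_t(h_{t,u})=1$, we get $1/8\le h_{t,u}\le8$. Also $G_t\le3$. At a $j$-early time, at least $L_j/2$ factors of $h_t$ are affected, which gives the last claim. ∎

### B. Memory Analysis

Fix a weighted particle algorithm with finite $W$ and $V$. We let it observe $k$ as well as $\chi$. Multiply all weights by $N\triangleq W/T$ and put $A\triangleq WV/T^2$. After this scaling,

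$$
\mathbb E\hat Z=N,\qquad W=NT,\qquad\operatorname{Var}\hat Z=ANT.
$$

Let $\mathcal F_n$ be the algorithm's information after $n$ operations, including its choice of the next operation. Let $\mathcal G_n$ additionally contain all states generated so far. Propagation $q$ sends an amount $\omega_q$ from a parent with state $x_q$ at time $t_q$.

The *value* of a particle is $wh_t(x)$. The total value $\mathcal M_n$ of stored and output particles is a nonnegative $\mathcal G_n$-martingale. Its limit $\hat Z$ has mean $\mathcal M_0$, so $\mathcal M_n=\mathbb E[\hat Z\mid\mathcal G_n]$.

**Lemma 8.** For every $t<T$, we have $\mathbb E\sum_{q:\,t_q=t}\omega_qh_t(x_q)=N$. Consequently, $N/8\le\mathbb E\sum_{q:\,t_q=t}\omega_q\le8N$.

*Proof.* Let $I_n$ be the first sum restricted to the first $n$ operations. Adding the value stored at times at most $t$ gives a nonnegative martingale, so $\mathbb EI_\infty\le N$. The value that has been output or is stored at later times, minus $I_n$, is a martingale starting at zero. Hence $\mathbb EI_\infty\ge\mathbb E\hat Z=N$. ∎

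A *$j$-family* $F$ consists of a particle generated at a positive multiple of $L_j$ and all its descendants in the same $j$-block. Its members share a sign $\xi_F$. The likelihood of each observation $(k,\chi)$ involves at most one such sign, so the signs of distinct families are independent given $\mathcal F_n$.

The posterior mean $\theta_F$ of $\xi_F$ starts at zero. It changes only when a member of $F$ is propagated and $k=j$, in which case

$$
\theta_F\leftarrow\frac{\theta_F+\chi/L_j}{1+\chi\theta_F/L_j}.\tag{7}
$$

We call $F$ *hidden* until $|\theta_F|$ first exceeds $1/2$, and *exposed* from then on. Let $Y_F$ be the total weight of its stored members at $j$-early times.

For a propagation $q$, let $F$ be the $j$-family of the parent. Evaluating just before the operation, define

$$
Y_{qj}\triangleq Y_F,\qquad z_{qj}\triangleq\frac{Y_F}{JL_j}\,\mathbb 1\{F\text{ is hidden}\}.
$$

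Both are zero if the parent lies in the first $j$-block. The next lemma shows that learning about a heavy hidden family creates variance.

**Lemma 9.** $\ \mathbb E\sum_q\sum_{j=1}^J(\omega_q+z_{qj})^2\le2^{12}JANT$.

*Proof.* Let operation $n+1$ be propagation $q$. Condition on $\mathcal F_n$ and $k=j$, and decompose $\operatorname{Cov}(\mathcal M_{n+1},\chi)$ by conditioning further on the existing signs.

Given the signs, only the child's value $\omega_q\lambda_{t_q+1}(1+\chi/2)h_{t_q+1}$ is random. Its factor $h_{t_q+1}\ge1/8$ is independent of $\chi$, and $\operatorname{Var}\chi\ge3/4$. The conditional covariance is therefore at least $\omega_q/32$.

The remaining term vanishes in the first $j$-block. Otherwise it is $\operatorname{Cov}(\Phi,\xi_F)/L_j$, where $\Phi$ is the mean of $\mathcal M_{n+1}$ given the signs. By Lemma 7, every term of $\Phi$ is nondecreasing in $\xi_F$, and raising $\xi_F$ increases $\Phi$ by at least $(Y_F-\omega_q)_+/(24J)$. Posterior independence gives

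$$
\frac{\operatorname{Cov}(\Phi,\xi_F)}{L_j}\ge\frac{1-\theta_F^2}2\cdot\frac{(Y_F-\omega_q)_+}{24JL_j}\ge\frac{z_{qj}-\omega_q}{64}.
$$

Thus $\operatorname{Cov}(\mathcal M_{n+1},\chi)\ge(\omega_q+z_{qj})/64$. Since $\chi$ is observed and has variance at most one, the conditional variance of $\mathbb E[\hat Z\mid\mathcal F_{n+1}]$ is at least the square of this bound. Average over $k$ and sum over operations. The expected squared increments of the martingale $\mathbb E[\hat Z\mid\mathcal F_n]$ sum to at most $\operatorname{Var}\hat Z$, which proves the claim. ∎

We call a pair $(q,j)$ *light* if $Y_{qj}<L_j/J^2$, *heavy* if $Y_{qj}>J^2L_j$, and *medium* otherwise. It is hidden or exposed according to its family. For a property $\mathcal P$ of pairs, define

$$
\mathcal E(\mathcal P)\triangleq\mathbb E\sum_q\sum_{j=1}^J\omega_q\,\mathbb 1\{t_q\text{ is }j\text{-early and }(q,j)\text{ has }\mathcal P\}.
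$$

**Lemma 10.** We have $\mathcal E(\text{light})\le CNT$ and $\mathcal E(\text{exposed})\le CNT+C\,\mathbb E\sum_q\sum_jz_{qj}$.

*Proof.* See Appendix B. ∎

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all sufficiently large $T$, every weighted particle algorithm for the model of Section V-A satisfies

$$
WV\ge cT^2\qquad\text{and}\qquad SWV\ge cT^2\,\frac{\log T}{\log\log T}.
$$

*Proof.* By Lemmas 8 and 9 and Cauchy–Schwarz,

$$
\frac{NT}8\le\mathbb E\sum_q\omega_q\le\Big(W\cdot\mathbb E\sum_q\omega_q^2\Big)^{1/2}\le64\sqrt A\,NT.
$$

Hence $A\ge c$, which is the first claim. It also gives the second claim if $S>J$, so assume $S\le J$.

If $(q,j)$ is medium, some stored particle has weight in $[L_j/J^3,\,J^2L_j]$. These intervals are disjoint for different $j$. Each propagation therefore belongs to at most $S$ medium pairs, and Lemma 8 gives $\mathcal E(\text{medium})\le8SNT$.

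A heavy hidden pair has $z_{qj}>J$, so $\omega_q\le(\omega_q+z_{qj})^2/J$. Lemma 9 gives $\mathcal E(\text{heavy and hidden})\le CANT$.

For exposed pairs, we bound the sum in Lemma 10. Treating light, medium, and heavy indices in turn gives

$$
\sum_jz_{qj}\le1+\Big(S\sum_jz_{qj}^2\Big)^{1/2}+\frac1J\sum_jz_{qj}^2.
$$

Summing over $q$ and using Cauchy–Schwarz and Lemma 9, we obtain $\mathcal E(\text{exposed})\le C(1+\sqrt{SJA}+A)NT$.

Every early pair is light, medium, heavy and hidden, or exposed. By Lemma 8, all early pairs together contribute at least $JNT/32$. Therefore

$$
J\le C\big(1+S+A+\sqrt{SJA}\big)\le C\big(SA+\sqrt{J\cdot SA}\big),
$$

where the last step uses $S\ge1$ and $A\ge c$. This forces $SA\ge cJ$. ∎

**Corollary 2. (Memory needed to match SMC)** Fix $\kappa\ge8$ and $A_0\ge2e\kappa^5$. Let $S^*(T)$ be the least memory of a weighted particle algorithm that achieves $WV\le A_0T^2$ on every model satisfying Assumption 2. By Theorems 2 and 3,

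$$
\Omega\Big(\frac{\log T}{\log\log T}\Big)\le S^*(T)\le O\big(\log T\,(\log\log T)^2\big).
$$

**Remark 3. (Scope of the lower bound)** Theorem 3 covers adaptive resampling, splitting, pruning, look-ahead, and any order of simulation. It does not cover methods that inspect the states, regenerate them from stored seeds, or assign weights outside the operations of Section II-A.

## VI. Conclusions

In this paper, we showed that SMC does not need memory proportional to its horizon. Nested aggregation recovers the standard variance guarantee with polylogarithmically many particles. For calibrated models, branching and look-ahead reduce this number to $(\log T)^{1+o(1)}$, and no weighted particle algorithm can improve the exponent. Two gaps remain open. Our bounds for calibrated models differ by a factor $(\log\log T)^3$, and under Assumption 1 alone our best upper bound is $O(\log^3T)$.

## Appendix

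### A. Proof of Lemma 6

Fix $x$ and put $E(i,u)\triangleq Q_{s_0,i}g_{i,u}(x)$ for $s_0\le i\le u$. By (5), this is nondecreasing in $i$. It lies in $[0,\kappa^2h_{s_0}(x)]$, and it is constant in $i$ when $u=T$. The sum to be bounded is

$$
\sum_{t-s\ge2}\pi(s,t)(t-s)\big(E(t,u)-E(s,u)\big),\qquad u=u(s,t).
$$

The intervals with $s=s_0$ form a chain whose lengths shrink by a factor of at least $3/2$. The same is true of those with $t=t_0$. Their total length is at most $6n_0$, so they contribute at most $6\kappa^2n_0h_{s_0}(x)$.

Now let $s_0<s<t<t_0$ and $n=t-s$. An interval of length $L\ge2$ has at least $L/4$ admissible split points, so it picks a given point with probability at most $4/L$. Along the chain of intervals containing $[s,t]$, these bounds sum to at most $12/n$. For $[s,t]$ to occur, both $s$ and $t$ must be picked along this chain. Conditioning on the first pick and counting both orders gives $\pi(s,t)\le288/n^2$.

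Fix $u<T$. For each $n$, at most one interval of length $n$ has $u(s,t)=u$. The increment $E(i,u)-E(i-1,u)$ is counted for this interval only if $s<i\le t$. With $d=u-i+1$, this condition implies $d/2\le n\le bDd$. The total coefficient of the increment is therefore at most

$$
\sum_{d/2\le n\le bDd}\frac{288}n\le C\log(bD).
$$

For each $u$, the increments sum to at most $\kappa^2h_{s_0}(x)$. There are at most $2n_0$ possible values of $u$, which completes the proof. ∎

### B. Proof of Lemma 10

Fix a $j$-family $F$ and write $L=L_j$. Let $H$ be the total value of its stored members at $j$-early times, so that $H\le8Y_F$. From the birth of $F$ onward, $H$ is a nonnegative $\mathcal G_n$-supermartingale. A propagation of amount $\omega$ changes it by at most $24\omega$.

*Light pairs.* Put $\ell=L/J^2$ and $\varphi(y)=\ell y/(\ell+y)$. This function is increasing and concave, with $0\le\varphi(y)\le y$. Hence $\varphi(H)$ is a supermartingale.

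Consider a propagation from an early member while $Y_F<\ell$. Let $\tilde H$ be the new value of $H$, with the child counted whether or not it is early. Then $\tilde H$ is at least the true new value, lies in $[0,32\ell]$, and has conditional mean $H$. The signal $\chi$ gives it conditional variance at least $c\omega^2$. Since $\varphi''\le-c/\ell$ on $[0,32\ell]$, the conditional mean of $\varphi(H)$ drops by at least $c\omega^2/\ell$.

By Lemma 8, the values of all $j$-families at birth have expected sum at most $NT/L$. Summing the drops over these families gives

$$
\mathbb E\sum_q\omega_q^2\,\mathbb 1\{t_q\text{ is }j\text{-early and }(q,j)\text{ is light}\}\le C\ell\,\frac{NT}L=\frac{CNT}{J^2}.
$$

By Cauchy–Schwarz and $W=NT$, scale $j$ contributes at most $CNT/J$ to $\mathcal E(\text{light})$. Summing over $j$ proves the first claim.

*Exposed pairs.* Write $\theta=\theta_F$, and consider the process $H\theta^2$, which starts at zero. Its conditional mean can increase only when a member of $F$ is propagated. Marking the new values by primes, we have

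$$
H'\theta'^2-H\theta^2=(H'-H)\theta^2+H(\theta'^2-\theta^2)+(H'-H)(\theta'^2-\theta^2).
$$

The first term has nonpositive mean given $\mathcal G_n$. The other two vanish unless $k=j$, which has probability $1/J$. In that case, (7) gives $\theta'^2-\theta^2=2\theta(1-\theta^2)\chi/L+O(L^{-2})$, and the conditional mean of $\chi$ is $\pm1/L$. The drift of $H\theta^2$ is thus at most

$$
\frac CJ\Big(\frac{Y_F}{L^2}+\frac{\omega_q}L\Big).
$$

While $F$ is hidden, this equals $(C/L)(z_{qj}+\omega_q/J)$. Let $\tau$ be the operation that exposes $F$. Since $\theta_\tau^2>1/4$, optional stopping and Fatou's lemma give

$$
L\,\mathbb E\big[H_\tau\mathbb 1\{\tau<\infty\}\big]\le C\,\mathbb E\sum_{q:\ \text{parent in }F}\Big(z_{qj}+\frac{\omega_q}J\Big).\tag{8}
$$

Now apply the first argument in the proof of Lemma 8 to the members of $F$, starting at $\tau$. For each early time, the total amount later propagated from members at that time has conditional mean at most $8H_\tau$. The block has at most $L/2$ early times, so $F$ contributes at most four times the left side of (8) to $\mathcal E(\text{exposed})$. Summing over all families and scales, and using $\mathbb E\sum_q\omega_q\le8NT$, proves the second claim. ∎
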